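# A Short Proof That Crossover is Essential on Many-Objective Royal Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opris proved that NSGA-III with one-point crossover finds the Pareto set of the $m$-objective royal road function $m$-RR$_{\rm MO}$ in expected $O(n^3/(1-p_c)+m^2/p_c)$ generations, for any number $m$ of objectives. We give a short, self-contained proof, which also removes the upper bound on the population size. The key observation is that sliding one block of one individual supplies a crossover partner for every search point of the same level. The same tools give short proofs of the companion results on GSEMO, on uniform crossover, and on both algorithms without crossover.

**Keywords:** runtime analysis, many-objective optimization, crossover, NSGA-III

## 1. Introduction

Evolutionary algorithms for multi-objective optimization keep many trade-offs in their population, and crossover can combine them. Royal road functions make this benefit provable: they contain a gap that recombination crosses quickly and mutation does not. Opris (2024) constructed two such functions for many objectives, $m$-RR$_{\rm MO}$ and $m$-uRR$_{\rm MO}$, and analyzed NSGA-III (Deb and Jain, 2014) and GSEMO (Giel, 2003) on them.

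The main result there, Theorem 15, bounds the runtime of NSGA-III on $m$-RR$_{\rm MO}$ by a number of generations that is independent of the population size $\mu$. To prove this, one needs $\Omega(\mu)$ useful pairs of parents. The difficulty is that different individuals may have improved different blocks of the bit string.

**Our contribution:** We reprove this result at full strength as Theorem 7. The whole proof is in Sections 2, 3 and 4.1. It simplifies the original in three ways.

1. *One block of one individual suffices.* The original proof defines "conform" individuals from the whole population and builds two families of them in adjacent blocks. It then treats five cases with separate ranges of cutting points. We slide one block of an arbitrary best individual, which leaves three short cases with a common range (Lemma 6).
2. *The levels lie in stacked cubes.* This gives the dominance relations and bounds the number of incomparable solutions, without binomial estimates (Lemma 5).
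3. *First moments control the run.* One potential covers both climbing phases, one lemma replaces all covering arguments, and takeover is an expected waiting time. No tail bound for geometric sums or calculus lemma is needed.

Apart from the algorithms' specifications, the main proof uses only Hoeffding's inequality, and only for the initial population. The later sections derive the other runtime results of Opris (2024), see Table 1.

| algorithm | problem | expected generations | here | in Opris (2024) | assumption removed |
|---|---|---|---|---|---|
| NSGA-III | RR | $O\big(\frac{n^3}{1-p_c}+\frac{m^2}{p_c}\big)$ | Thm. 7 | Thm. 15 | $\mu=2^{O(n^2)}$ |
| GSEMO | RR | $O\big(\frac{n^3(4n/(5m)+1)^{m-1}}{1-p_c}+\frac{mn}{p_c}\big)$ | Thm. 8 | Thm. 18 | bounds on $m$ and $p_c$ |
| NSGA-III | uRR | $O\big(\frac{mn^2}{1-p_c}+\frac{n^2}{mp_c}\big)$ | Thm. 12 | Thm. 25 | $\mu=2^{O(n^2)}$ |
| GSEMO | uRR | $O\big(\frac{n^2(2n/m)^{m-1}}{1-p_c}+\frac{n^2(2n/m)^{m/2}}{mp_c}\big)$ | Thm. 12 | Thm. 27 | bound on $m$ |
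| both, $p_c=0$ | both | $n^{\Omega(n/m)}$ | Thm. 13 | Thms. 20, 21, 29, 30 | none |

*Table 1: The results. The hypotheses are stated in the theorems.*

**Related work:** Joining two runs of ones by one-point crossover goes back to Jansen and Wegener (2005), and Dang et al. (2024) carried it over to two objectives. The conference paper Opris (2025) treats constant $m$, and Opris (2026) studies crossover on a different benchmark. We know of no proof for general $m$ other than that of Opris (2024).

We keep that paper's overall plan: climb, take over the population, count good pairs, and cover the front. We also borrow its initialization argument for NSGA-III, its use of the sum of objectives, its cut at a block boundary for GSEMO, the comparison behind Lemma 11, and its lower-bound argument.

Lemma 1 is due to Opris et al. (2024), following Wietheger and Doerr (2023). We include a shortened proof. Lemma 2 combines a union bound over targets (Opris et al., 2024; Wietheger and Doerr, 2024) with the standard multiplicative drift calculation (Doerr and Goldberg, 2013). Lemma 3 is a takeover bound in the style of Sudholt (2009, 2017).

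## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$, and let $\log$ have base 2. For a bit string $x$, we write $|x|_1$ for its number of ones. Its numbers of leading and trailing zeros are $\mathrm{LZ}(x)$ and $\mathrm{TZ}(x)$, and those of leading and trailing ones are $\mathrm{LO}(x)$ and $\mathrm{TO}(x)$.

We maximize $f\colon\{0,1\}^n\to\mathbb N_0^m$, whose largest value in any objective is $f_{\max}$. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ componentwise, and *dominates* $y$ if also $f(x)\ne f(y)$. An *antichain* is a set in which no point weakly dominates another. The *width* of $f$ is the largest size of an antichain. Put
$$\Phi(x)=f_1(x)+\dots+f_m(x).$$
In any set, the points of maximal $\Phi$ are non-dominated.

To create an offspring, both algorithms draw parents $x,y$ independently and uniformly from the population $P_t$. They apply crossover with probability $p_c$, and otherwise copy $x$. Then they flip each bit independently with probability $1/n$. *One-point crossover* joins a prefix of $x$ to the remaining suffix of $y$, with the cut uniform in $\{0,\dots,n\}$. *Uniform crossover* takes each bit from either parent by an independent fair coin.

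**GSEMO** starts with one uniform point and creates one offspring per generation. Unless this offspring is dominated by a member of $P_t$, it is inserted and the members it weakly dominates are removed.

**NSGA-III** starts with an even number $\mu$ of independent uniform points. A generation consists of $\mu/2$ independent *trials*. A trial produces two offspring as above, which share the parents and the decision on crossover. Without crossover, the second one copies $y$.

The multiset $R_t$ of parents and offspring is split into layers by repeatedly removing its non-dominated members. Whole layers enter $P_{t+1}$ while they fit, and the next layer fills the remaining places. We need the details only when the first layer $F_t$ has more than $\mu$ members. The fitness vectors are then normalized, and each is assigned to the point of
$$\mathcal R_p=\{a/p : a\in\mathbb N_0^m,\ a_1+\dots+a_m=p\}$$
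whose line through the origin is nearest, with ties broken deterministically. Individuals are selected one at a time. Each comes from a reference point that has been served least often among those with individuals left.

The normalization has a threshold parameter $\varepsilon_{\rm nad}$. For $\varepsilon_{\rm nad}\ge f_{\max}$, it shifts each objective and divides it by a number in $(0,f_{\max}]$, mapping $f(R_t)$ into $[0,1]^m$ (Opris et al., 2024, Lemma 3.1). We read a zero denominator, which requires an objective constant on $R_t$, as 1.

**Lemma 1.** *Let $\varepsilon_{\rm nad}\ge f_{\max}$ and $p\ge 2m^{3/2}f_{\max}$, and let $\mu$ be at least the width of $f$. Then every fitness vector of $F_t$ occurs in $P_{t+1}$.*

*Proof.* We may assume $|F_t|>\mu$. For a normalized vector $u\neq0$, round the coordinates of $u/\|u\|_1$ up or down to multiples of $1/p$, keeping their sum 1. This gives $\rho\in\mathcal R_p$ with
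$$\big\|u-\|u\|_1\rho\big\|_2<m^{3/2}/p\le 1/(2f_{\max}).$$
So if $x,y\in F_t$ are assigned to the same reference point $\rho$, their normalized vectors $u,v$ are at distance less than $1/(2f_{\max})$ from points $\alpha\rho,\beta\rho$, say with $\alpha\le\beta$. Then $u_i-v_i<1/f_{\max}$, and hence $f_i(x)-f_i(y)<1$, for all $i$. By integrality $y$ weakly dominates $x$, so $f(x)=f(y)$.

Thus the occupied reference points correspond to the fitness vectors of $F_t$. There are at most $\mu$ of them, and each is served once before any is served twice. ∎

### 2.1 Mathematical Tools

Mutation produces any given string with probability at least $n^{-n}$. It flips exactly $d$ given bits with probability at least $n^{-d}/4$. If a trial succeeds with probability at least $a/\mu$, where $a\le1$, then a generation contains a success with probability at least
$$1-e^{-a/2}\ge a/4. \tag{1}$$
So a generation of NSGA-III creates a given point within Hamming distance $d$ of $P_t$ with probability at least
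$$q_d:=\frac{1-p_c}{16n^d}.$$
For GSEMO, this probability is at least $q_d/|P_t|$.

**Lemma 2.** *Let $S_0\subseteq S_1\subseteq\cdots$ be random vertex sets in a graph with at most $2^D$ vertices, all within distance $D\ge1$ of $S_0$. Suppose that, given any history up to time $t$, each neighbor of $S_t$ lies in $S_{t+1}$ with probability at least $q$. Then the first time $\tau$ at which $S_\tau$ contains all vertices satisfies $\mathrm E[\tau]\le 6D/q$.*

*Proof.* Let $Z_t=\sum_v(2^{\operatorname{dist}(v,S_t)}-1)$. No summand ever increases, and in each step each summand is at least halved with probability at least $q$. Hence
$$\Pr(\tau>t)\le \mathrm E[Z_t]\le4^D(1-q/2)^t.$$
The right side is at most 1 at $t=\lceil3D/q\rceil$. Summing over $t$ gives $\mathrm E[\tau]\le\lceil3D/q\rceil+2/q\le 6D/q$. ∎

**Lemma 3.** *Suppose the population of NSGA-III meets a set $X$. The expected number of generations until $P_t\subseteq X$ or $F_t\ne R_t\cap X$ is at most $9\lceil\log\mu\rceil/(1-p_c)$.*

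*Proof.* While $F_t=R_t\cap X$, exactly $\min\{\mu,|R_t\cap X|\}$ members of $P_{t+1}$ lie in $X$. Once at least $i$ members do, each trial clones one of them with probability at least $(1-p_c)i/(4\mu)$. So $i$ clones take at most $4\mu/(1-p_c)$ trials in expectation, and thus at most $8/(1-p_c)+1$ generations. It suffices to double $\lceil\log\mu\rceil$ times. ∎

## 3. The Royal-Road Function for One-Point Crossover

Let $b=m/2$ and $k=2n/(5m)$ be positive integers. Split $x$ into $b$ blocks $x^1,\dots,x^b$ of length $5k$. The following is the function of Opris (2024) in this notation.

**Definition 4.** A block $0^a1^{3k}0^{2k-a}$ is *short*, a block $0^a1^{4k}0^{k-a}$ is *long*, and $a$ is its *offset*.

- $N$ consists of the points whose blocks are all short or long. The *type* of such a point is the index set of its long blocks, and its *level* is their number. The points of level $\ell$ form $N_\ell$.
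- $M$ consists of the points outside $N$ with exactly $3k$ ones in every block.
- $L$ consists of the points outside $M\cup N$ with at most $3k$ ones in every block.

For $j\in[b]$, the objectives $(f_{2j-1}(x),f_{2j}(x))$ of $m$-RR$_{\rm MO}$ are
$$\begin{cases}
|x^j|_1\cdot(1,1) & \text{if } x\in L,\\
|x^j|_1\cdot(1,1)+(\mathrm{LZ}(x^j),\mathrm{TZ}(x^j)) & \text{if } x\in M,\\
(|x^j|_1+2k\ell)\cdot(1,1)+(\mathrm{LZ}(x^j),\mathrm{TZ}(x^j)) & \text{if } x\in N_\ell,\\
(0,0)&\text{otherwise.}
\end{cases}$$
In particular, $f_{\max}=2kb+5k=2n/5+2n/m$.

**Lemma 5.**

1. *We have $\Phi<8kb$ outside $N$, and $\Phi=8kb+(4b+1)k\ell$ on $N_\ell$. Each point of $N$ is determined by its fitness vector.*
2. *Each point of $L\cup M$ is dominated by a point of $L\cup M\cup N_0$ within Hamming distance 2. Each point outside $N$ is dominated by some point of $N_0$.*
3. *For $\ell\ge1$, each point of $N_\ell$ dominates all points of lower level and all points outside $N$. The Pareto set is $N_b$.*
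4. *The width is at most $(2k+1)^{m-1}$.*

*Proof.* (1): Leaving aside the bonus $2k\ell$, a short block contributes $8k$ to $\Phi$, a long block $9k$, and any other block less than $8k$. This gives the values of $\Phi$. So $\Phi$ reveals membership in $N$ and the level. Then $f_{2j-1}+f_{2j}$ reveals whether block $j$ is long, and $f_{2j-1}$ reveals its offset.

(2): In $L$, add a one to a block with fewer than $3k$ ones. In $M$, take a block that is not short, and move its first one to a zero between two of its ones. This raises LZ and preserves TZ. Repeating these steps leads to $N_0$. All other points outside $N$ have fitness zero.

(3): The function $f$ maps the sets
$$\{0,1\}^n\setminus(M\cup N),\quad M\cup N_0,\quad N_1,\quad N_2,\ \dots$$
into the respective cubes
$$[0,3k]^m,\quad[3k,5k]^m,\quad[5k,7k]^m,\quad[7k,9k]^m,\ \dots$$
So each point weakly dominates all points of earlier sets. Now apply (1).

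(4): An antichain lies within one of these sets, and its members differ in their first $m-1$ objectives. This proves the bound for all sets but the first. There $f_{2j-1}=f_{2j}$ for all $j$, so the same argument gives $(3k+1)^{b-1}\le(2k+1)^{m-1}$. ∎

For $z\in N$ and $J\subseteq[b]$, let $G(z,J)$ be the set of points obtained from $z$ by choosing arbitrary offsets for the blocks in $J$. Changing an offset by one flips two bits. These moves make $G(z,J)$ a grid with diameter at most $2k|J|$ and at most $(2k+1)^{|J|}\le2^{2k|J|}$ vertices.

The next lemma is the core of the proof. It shows that a single line of this grid contains a partner for every point of the level, whatever its type.

**Lemma 6.** *Let $\ell<b$ and $z\in N_\ell$, and let $j$ be the first short block of $z$. For every $x\in N_\ell$ there is $y\in G(z,\{j\})$ such that, for one of the orders $(x,y)$ and $(y,x)$, at least $k+1$ cuts produce a point of $N$ of level greater than $\ell$.*

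*Proof.* Let $a$ be the offset of $x^j$, and let $z_c$ be $z$ with offset $c$ in block $j$. Cut after $h$ bits of block $j$, where
$$a+k\le h\le a+2k.$$
This cut lies within the run of ones of $x^j$. For $|c-a|\le k$ we have $c\le h\le c+3k$, so it also lies within or at an end of the run of $z_c$. The child's block $j$ is therefore a single run, which starts as in the first parent and ends as in the second.

**Case 1:** $a>k$. Then $x^j$ is short. The pair $(z_{a-k},x)$ yields $j$ long blocks followed by the rest of $x$.

**Case 2:** $a\le k$, and $x$ has a short block before block $j$. The pair $(z_a,x)$ yields $j-1$ long blocks followed by the rest of $x$.

**Case 3:** $a\le k$, and the first $j-1$ blocks of $x$ are long. The pair $(x,z_{a+k})$ yields $j$ long blocks followed by the rest of $z$.

In each case, a prefix of $x$ or $z$ that contains a short block has been replaced by long blocks. ∎

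## 4. Runtime Analyses with One-Point Crossover

### 4.1 Analysis of NSGA-III

**Theorem 7.** *Let $m$ be even, $n$ a multiple of $5m/2$, and $p_c\in(0,1)$. Consider NSGA-III with one-point crossover and*
$$\varepsilon_{\rm nad}\ge \tfrac{2n}{5}+\tfrac{2n}{m},\qquad p\ge2m^{3/2}\big(\tfrac{2n}{5}+\tfrac{2n}{m}\big),\qquad \mu\ge\big(\tfrac{4n}{5m}+1\big)^{m-1}.$$
*Its population contains the Pareto set of $m$-RR$_{\rm MO}$ after expected $O(n^3/(1-p_c)+m^2/p_c)$ generations, and hence after expected $O(\mu n^3/(1-p_c)+\mu m^2/p_c)$ fitness evaluations.*

*Proof.* Lemma 1 applies by Lemma 5(4), so the largest value of $\Phi$ created so far is always present. The *level of the population* is the highest level among its members. By Lemma 5(1), a point of this level, once created, stays until the level rises.

Apply Lemma 2 with $S_t=P_t\cap G(z,J)$, and with $S_t=G(z,J)$ once the level has risen. This gives:

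> **(C)** If $z\in P_t\cap N$ has the highest level, then within expected $12k|J|/q_2$ generations the level rises or the population contains $G(z,J)$.

If $\mu\ge2n^{n+1}$, each generation creates all $2^n$ strings with probability at least $1-2^ne^{-n}\ge1/2$, and we are done. So assume $\log\mu=O(n\log n)$. Any phase below may be skipped.

**Phase 1: Find a point of nonzero fitness.** Let $\pi$ be the probability that a uniform point has nonzero fitness. This happens whenever $x\ne0^n$ and each block has at most $3k$ ones. Hence $\pi\ge2^{-b}-2^{-n}\ge2^{-b-1}$.

- If $b\ge2$, then $\mu\ge k^23^{2b-3}$, so $\mu\pi=\Omega(k^2b^2)=\Omega(n^2)$.
- If $b=1$, then $\mu>2n/5$, and Hoeffding's inequality gives $1-\pi\le e^{-n/50}+2^{-n}$.

In both cases, all initial points have fitness zero with probability $(1-\pi)^\mu=e^{-\Omega(n^2)}$. Even then, expected $n^n$ generations suffice. The phase therefore takes expected $O(1)$ generations.

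**Phase 2: Reach $N$.** By Lemma 5(2), each generation raises the largest value of $\Phi$ with probability at least $q_2$. By Lemma 5(1), the phase takes at most $8kb/q_2$ generations in expectation.

**Phase 3: Raise the level from $\ell<b$.** We stop as soon as the level rises. If $\ell=0$, first use (C) with $J=[b]$ to obtain all of $N_0$. From then on $F_t=R_t\cap N_\ell$, by Lemma 5(1)–(3).

Fix any $z\in P_t\cap N_\ell$ and its first short block $j$. Use (C) to obtain $G(z,\{j\})\subseteq P_t$, and Lemma 3 to obtain $P_t\subseteq N_\ell$. Both properties persist.

Now each of the $\mu$ individuals belongs to a pair as in Lemma 6. So at least $\mu/2$ of the $\mu^2$ ordered pairs are of this kind, and a trial raises the level with probability at least
$$\frac1{2\mu}\cdot p_c\cdot\frac{k+1}{n+1}\cdot\frac14\ \ge\ \frac{p_c}{40b\mu}.$$
By (1), at most $160b/p_c$ further generations are needed in expectation.

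**Phase 4: Cover the Pareto set.** At level $b$, use (C) with $J=[b]$.

In total, the expected number of generations is at most
$$O(1)+\frac{8kb}{q_2}+2\cdot\frac{12kb}{q_2}+b\left(\frac{12k}{q_2}+\frac{9\lceil\log\mu\rceil}{1-p_c}+\frac{160b}{p_c}\right).$$
Since $kb=n/5$ and $b\log\mu=O(n^2\log n)$, this is $O(n^3/(1-p_c)+m^2/p_c)$. ∎

This completes the proof of the main theorem. We turn to the companion results.

### 4.2 Analysis of GSEMO

**Theorem 8.** *Let $m,n,p_c$ be as in Theorem 7, and put $w=(4n/(5m)+1)^{m-1}$. GSEMO with one-point crossover finds the Pareto set of $m$-RR$_{\rm MO}$ in expected $O(n^3w/(1-p_c)+mn/p_c)$ fitness evaluations.*

*Proof.* GSEMO keeps every non-dominated fitness vector. Its population is an antichain, so $|P_t|\le w$.

**Phase 1: Reach $N$.** While the fitness is zero, a single point is repeatedly mutated. After $t=\lceil n\ln n\rceil$ mutations of any fixed string, the bits are independent. Each takes either value with probability at least
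$$\tfrac12\big(1-(1-2/n)^t\big)\ge\tfrac12(1-1/n).$$
So every string has probability at least $2^{-n}/4$, and nonzero fitness is reached in expected $4t/\pi=O(wn\log n)$ steps. The climb to $N$ takes at most $8kbw/q_2$ further steps in expectation.

**Phase 2: At each level $\ell$, cover one type.** Fix $z\in P_t\cap N_\ell$ and put $G=G(z,[b])$. Let $w_0=w$, and let $w_\ell=|N_\ell|$ for $\ell\ge1$, so that $|P_t|\le w_\ell$. By Lemma 2, within expected $12kbw_\ell/q_2$ steps the level rises or $G\subseteq P_t$. Since
$$\sum_\ell w_\ell\le w+|N|=w+(3k+2)^b\le3w,$$
all levels together cost $O(n^3w/(1-p_c))$. At level $b$ this finishes the run.

**Phase 3: Raise the level from $\ell<b$.** We now have $G\subseteq P_t\subseteq N_\ell$. Every type of level $\ell$ has exactly $|G|$ points.

**Case 1:** $|P_t|\le2|G|$. With probability at least $1/4$, both parents lie in $G$. Their offsets in a fixed short block then have the form $(a,a+k)$ with probability $(k+1)/(2k+1)^2$. As in Lemma 6, at least $k+1$ cuts make this block long.

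**Case 2:** $|P_t|>2|G|$. The parents' types differ with probability at least $1/2$. By symmetry, with probability at least $1/4$ they differ and the first block at which they do is long in the first parent. Cutting just after that block gives level $\ell+1$.

In both cases, a step raises the level with probability at least $p_c/(64(n+1))$. The $b$ levels thus cost $O(mn/p_c)$. ∎

For $m=O(\sqrt n)$ we have $w\le e^{m/(2k)}(2k)^{m-1}=O((2k)^{m-1})$. Moreover, $m\le(2k)^{m/2}$. So Theorem 8 implies both bounds in Theorem 18 of Opris (2024).

## 5. The Royal-Road Function for Uniform Crossover

Let $b=m/2$, and let $r=n/m$ be a multiple of 8. Each block $x^j=(u^j,v^j)$ consists of two halves of length $r$, and each half consists of four equal quarters. We reuse the letters $L,M,N$ for the second function of Opris (2024).

**Definition 9.** Let $U$ be the set of halves with between $r/12$ and $r/6$ ones in every quarter, and let $T$ be the set of those with exactly $r/8$. Put $C=\{1^i0^{r-i},0^i1^{r-i}:i\in[r]\}$. A block $(u,v)$ is

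- *empty* if $u=0^r$ and $v\in C$;
- *full* if $u=1^r$ and $v\in C$;
- *active* if $u=1^i0^{r-i}$ with $0\le i<r$ and $v\in T$, or if $u=1^r$ and $v\notin C$.

The set $N_\ell$ consists of the points with $\ell$ full blocks, at most one active block, and otherwise empty blocks. Such a point is *active* if it has an active block, and *plain* otherwise. Its *type* is the index set of its full blocks.

The set $L$ consists of the points with all $u^j\in U$ and some $v^j\notin C$. The set $M$ consists of the points with all $|u^j|_1\le2r/3$, all $v^j\in C$, and some $u^j\ne0^r$.

Let $g(v)=(\mathrm{LO}(v),r+\mathrm{TZ}(v))$ if $v$ starts with a one, and $g(v)=(r+\mathrm{LZ}(v),\mathrm{TO}(v))$ otherwise. On the sets above, $m$-uRR$_{\rm MO}$ has $(f_{2j-1},f_{2j})=g(v^j)+\beta_j\cdot(1,1)$, where
$$\beta_j=\begin{cases}
0&\text{on }L,\\
3r-|u^j|_1&\text{on }M,\\
7r\ell+5r&\text{on }N_\ell,\text{ if block $j$ is empty},\\
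7r\ell+7r+|u^j|_1&\text{on }N_\ell,\text{ if block $j$ is active and }u^j\ne1^r,\\
7r\ell+10r&\text{on }N_\ell,\text{ if }u^j=1^r.
\end{cases}$$
Elsewhere $f=0$. In particular, $f_{\max}=7n/2+12n/m$.

The set $C$ is a cycle of length $2r$ in the hypercube. It is closed under complementation and disjoint from $T$. The map $g$ takes values in $[1,2r]\times[0,2r-1]$ and is injective on $C$. Also $g_1+g_2\le2r$, with equality exactly on $C$. Finally, the standard estimate $\binom{2h}{h}\ge4^h/(2\sqrt h)$ with $h=r/8$ gives
$$|T|/2^r\ge4/r^2. \tag{2}$$

**Lemma 10.**

1. *In the list $\{f=0\},L,M,N_0,\dots,N_b$, each point dominates all points of earlier sets.*
2. *The plain points of $N_\ell$ have distinct fitness vectors with a common sum $\Phi_\ell$. Its active points satisfy $\Phi_\ell<\Phi\le\Phi_\ell+10r$. The Pareto set is $N_b$.*
3. *Each active point, and each point of $L\cup M$, is dominated by a Hamming neighbor.*
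4. *The width is at most $(2r)^{m-1}$.*

*Proof.* (1): Points of $L$ have nonzero fitness. From there on, the bonus grows by at least $2r$ from each set to the next.

(2): For a plain point of $N_\ell$, the sum $f_{2j-1}+f_{2j}$ takes one of two values, according to whether block $j$ is full or empty. Then $g(v^j)$ determines $v^j$. Making an empty block active raises $2\beta_j$ by between $4r$ and $10r$, and lowers $g_1+g_2$ by less than $2r$. All points of $N_b$ are plain, so by (1) they form the Pareto set.

(3): In $M$, delete a one from a left half. In an active block with $u\ne1^r$, extend the run of ones in $u$. In the remaining cases, extend the leading run of a right half outside $C$, which raises $g_1$ and preserves $g_2$. The result stays in its set or moves to the next.

(4): An antichain lies within one set of the list. On $L$, each objective takes at most $2r$ values, which gives the bound.

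For the later sets, note that at most $2r$ members of an antichain can agree outside the objectives $2j-1$ and $2j$. Indeed, their differences $f_{2j-1}-f_{2j}$ lie in $[2-2r,2r]$ and are at least 2 apart. On $M$, each of the other $b-1$ pairs of objectives takes at most $(2r)^2$ values. On $N_\ell$, group the points by their active block $j$, with $j=1$ for plain points. Each other pair then takes at most $4r$ values, and $b(4r)^{b-1}\le(2r)^{2b-2}$. ∎

**Lemma 11.** *Let $\ell<b$ and let $x,y\in N_\ell$ be plain. Apply uniform crossover and mutation. Let $\sigma$ be the probability that the offspring lies in $N_{\ell+1}$. Then, with probability at most $3\sigma$, the offspring is a plain point of $N_\ell$ whose type differs from those of $x$ and $y$.*

Taking $y=x$ covers mutation without crossover.

*Proof.* Let $I$ index the blocks that are full in both parents, and $J$ those full in exactly one. Then $|J|=2a$ and $|I|=\ell-a$ for some $a\ge0$. Consider an outcome $z$ of the kind described. *Filling* an empty block, by replacing its left half with $1^r$, turns $z$ into a point of $N_{\ell+1}$.

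Filling a block in $I$ multiplies the probability of the outcome by $(n-1)^r\ge b$, and each point arises in this way from at most $b$ outcomes. So the outcomes with an empty block in $I$ have total probability at most $\sigma$.

For any other $z$, we must have $a\ge1$, and at least $a$ blocks in $J$ are empty. Filling one of them preserves the probability, and each point arises in this way from at most $2a$ outcomes. By double counting, these $z$ have total probability at most $2\sigma$. ∎

## 6. Runtime Analyses with Uniform Crossover

**Theorem 12.** *Let $m$ be even, $n$ a multiple of $8m$, and $p_c\in(0,1)$. Put $w=(2n/m)^{m-1}$. With uniform crossover, the expected number of generations to find the Pareto set of $m$-uRR$_{\rm MO}$ is*

- *$O\big(\frac{mn^2}{1-p_c}+\frac{n^2}{mp_c}\big)$ for NSGA-III with $\varepsilon_{\rm nad}\ge f_{\max}$, $p\ge2m^{3/2}f_{\max}$ and $\mu\ge w$;*
- *$O\big(\frac{n^2w}{1-p_c}+\frac{n^2(2n/m)^{m/2}}{mp_c}\big)$ for GSEMO.*

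*Proof.* Both algorithms keep all non-dominated fitness vectors, NSGA-III by Lemmas 1 and 10(4). As before, we may assume $\log\mu=O(n\log n)$.

**Phase 1: Find a point of nonzero fitness.** A uniform point has nonzero fitness with probability $\pi\ge\theta^b$, where $\theta=|U|/2^r$. Since $T\subseteq U$, we have $\theta\ge4/r^2$. Hoeffding's inequality gives $1-\theta\le8e^{-r/72}$. Together these imply $\theta=\Omega(1)$.

If $b\ge2$, then $w\pi\ge(2r)^3\theta^2\,16^{b-2}=\Omega(n^2)$. If $b=1$, then $w=n$ and $1-\pi=e^{-\Omega(n)}$. The arguments of Theorems 7 and 8 now give expected $O(1)$ generations for NSGA-III and $O(wn\log n)$ for GSEMO.

**Phase 2: Climb by mutation.** Here we count all generations of the run in which a member of maximal $\Phi$ is active or lies in $L\cup M$. As $\Phi\le4n$ on $L\cup M$, such points have at most $4n+10rb=9n$ values of $\Phi$. By Lemma 10(3), the expected number of these generations is at most $9n/q_1$ for NSGA-III and $9nw/q_1$ for GSEMO.

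**Phase 3: Raise the maximum of $\Phi$ from $\Phi_\ell$, for $\ell<b$.** During this phase, the non-dominated individuals are exactly the plain ones in $N_\ell$, and no such point is lost. For NSGA-III, first use Lemma 3 to obtain $P_t\subseteq N_\ell$. GSEMO starts the phase with a single point, by Lemma 10(1).

Divide the remaining time into *rounds*. A round ends with the first generation that ends the phase or adds a new type. Let $\sigma$ be the current probability that an offspring lies in $N_{\ell+1}$. A trial, or a step of GSEMO, ends the phase with probability at least $\sigma$. By Lemma 11, it creates a new type with probability at most $6\sigma$. So the first trial that does either ends the phase with probability at least $1/7$. Hence round $i$ occurs with probability at most $(6/7)^{i-1}$.

The plain points of one type form a product of $b$ cycles, of diameter $rb\le n$. By Lemma 2 with $D=n$, within expected $6n/q_1$ generations of NSGA-III the round ends or all plain points of the present types are found.

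After that, every individual has a partner that differs from it by complementing the right half of one empty block. Crossover makes this half uniform and preserves everything else. By (2), an offspring is then an active point of $N_\ell$ with probability at least
$$\frac1{|P_t|}\cdot p_c\cdot\frac4{r^2}\cdot\frac14=\frac{p_c}{r^2|P_t|}.$$
Put $\lambda=n^2/(1-p_c)+r^2/p_c$. Given any history, a round of NSGA-III has expected length $O(\lambda)$. In round $i$ of GSEMO we have $|P_t|\le i(2r)^b$, so the same argument gives $O(i(2r)^b\lambda)$. Summing over rounds and levels yields $O(b\lambda)$ for NSGA-III, including the takeovers, and $O(b(2r)^b\lambda)$ for GSEMO.

**Phase 4: Cover the Pareto set.** By Lemma 2, this takes at most $6n/q_1$ generations in expectation for NSGA-III, and at most $6nw/q_1$ for GSEMO.

Adding the phases and using $b(2r)^b\le w$ proves both bounds. ∎

## 7. Difficulty of Both Problems Without Crossover

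**Theorem 13.** *Let $m=o(n/\log n)$ and $p_c=0$. Consider GSEMO, or NSGA-III with any reference points and $\mu=2^{o(n/m)}$. On either function, the expected number of generations until a Pareto-optimal point is created is $n^{\Omega(n/m)}$.*

*Proof.* Let $W$ consist of the points of $L\cup M\cup N_0$ that have nonzero fitness and, for the second function, are not active. No point of $W$ is Pareto-optimal. By Hoeffding's inequality and a union bound, $P_0\subseteq W$ with probability $1-O(|P_0|\,b)e^{-\Omega(n/m)}=1-o(1)$. Offspring of fitness zero are then dominated by the whole population and discarded. So some $x\in W$ must mutate into a point $y\notin W$ of nonzero fitness.

This requires at least $n/(4m)$ flips within one block. For the first function, $y$ has a block with $4k$ ones where $x$ has at most $3k$. For the second, $y$ has a full or active block $(u,v)$, and there are two cases.

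- If $x\in L$, note that $u$ has three constant quarters. So $u$ has distance at least $r/4$ from $U$.
- Otherwise, the corresponding block of $x$ has at most $2r/3$ ones on the left. Its right half lies in $C$ and so has three constant quarters. Since $u=1^r$ or $v\in T$, the distance is at least $r/3$ or $3r/8$, respectively.

Such a mutation has probability at most $b\,2^{2n/m}n^{-n/(4m)}=n^{-\Omega(n/m)}$. A generation contains only $2^{o(n/m)}$ mutations, which proves the claim. ∎

## 8. Conclusions

The runtime of NSGA-III on $m$-RR$_{\rm MO}$ rests on one combinatorial fact: the shifts of one block of one individual contain a crossover partner for an entire level. The rest of the proof consists of elementary waiting times. It uses selection only through the priority of the first layer and the survival of its fitness vectors. Theorem 7 therefore holds for every survival selection with these two properties.
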